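# The cost of solving factorised and coupled linear systems with two, three and four black-box matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interlaced iterative methods solve certain factorised systems at a rate set by the individual factors. We determine how far this phenomenon extends. Consider a nonsingular system assembled, through a known linear coupling, from $d$ matrices that can only be applied, together with their adjoints, to vectors. Let $\kappa$ bound the condition number of the system with respect to each matrix alone, and let $\Gamma\ge\kappa$ bound the gains between different matrices. We count block products per digit of accuracy as the tolerance tends to zero, in exact arithmetic and unrestricted dimension. Block widths are independent of the dimension, and work with the known coupling is free. The optimal cost has order $\kappa$ for $d=2$, whatever $\Gamma$ is. Up to factors $(\Gamma/\kappa)^{o(1)}$, it has order $\sqrt{\kappa\Gamma}$ for $d=3$ and order $\Gamma$ for every fixed $d\ge4$. For a square nonsingular product of rectangular factors, the cost has order $\kappa$ for two factors, lies between $\kappa^{5/4-o(1)}$ and $\kappa^{4/3+o(1)}$ for three, and is $\kappa^{3/2}$ up to logarithms for four. The methods are deterministic, and the lower bounds hold for randomized algorithms.

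*Keywords.* Factorised linear systems, block iterative methods, matrix–vector complexity, complexity separation

## 1. Introduction

Low-rank models in data analysis often lead to a factorised linear system

$$UV\beta=y,\tag{1}$$

whose matrix should not be formed. Ma, Needell and Ramdas [1] solved (1) by interlacing randomized Kaczmarz iterations for $Ux=y$ and $V\beta=x$. Zhao, Wang and Zhang [2] developed pseudoinverse-free block versions, and further variants appear in [3, 4]. The rates in [1, 2] are governed by the worse of the two factors, and not by their product. In these results the first subsystem can be solved without the second. When $U$ is underdetermined, the subsystems constrain each other, and interlacing can miss the solution [1, Section 3].

This suggests a general question. If a system is built from several matrices, can it be solved at a cost set by the conditioning of each matrix separately? We study the question for a nonsingular system

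$$Mz=y,\qquad M=M_0+\sum_{i=1}^d L_iA_iR_i,\qquad \|A_i\|\le1.\tag{2}$$

Here $M_0$, $L_i$, $R_i$ and $y$ are given. The *boxes* $A_i$ may be rectangular and are accessible only through products. The form (2), familiar from robust control [5], includes sums, products and saddle-point systems. Put

$$G_{ij}=R_iM^{-1}L_j .$$

Since $\det(M+L_iER_i)=\det M\,\det(I+G_{ii}E)$, the smallest perturbation $E$ of $A_i$ alone that makes $M$ singular has norm $1/\|G_{ii}\|$. Thus $\|G_{ii}\|$ is the condition number with respect to the $i$th box. We assume $\|G_{ii}\|\le\kappa$ and $\|G_{ij}\|\le\Gamma$. Table 1 summarizes the answer, and Section 2 gives the precise model and statements.

Table 1: Optimal asymptotic number of block products per digit, up to constants. Starred entries hold up to factors $(\Gamma/\kappa)^{o(1)}$.

| $d$ | General system (2) | Square nonsingular product $A_1\cdots A_d$ |
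|---|---|---|
| 2 | $\kappa$ | $\kappa$ |
| 3 | $\sqrt{\kappa\Gamma}$ (∗) | between $\kappa^{5/4-o(1)}$ and $\kappa^{4/3+o(1)}$ |
| 4 | $\Gamma$ (∗) | $\kappa^{3/2}$, up to logarithms |
| fixed $d\ge5$ | $\Gamma$ (∗) | not determined |

So the benefit of interlacing survives every coupling of two matrices. It can be partly lost with three and almost entirely lost with four.

For one matrix, the optimal count $\Theta(\kappa\log(1/\varepsilon))$ against randomized algorithms is due to Dereziński, Epperly and Meyer [6]; see also Shamir [7]. For several oracles, the closest results are the sliding methods of Lan [8] and of Kovalev and Borodich [9]. They separate the oracle counts under convexity or monotonicity assumptions, which we do not make. Our smoothing step uses their idea of nested iterations, in the polynomial form used by Scaman et al. [10].

The thresholds in Table 1 come from ways of writing the identity as a sum of nilpotent operators. The link between commutators and sums of four square-zero operators is due to Wang and Wu [11]. The three-term construction was guided by the deformed preprojective algebras of Crawley-Boevey and Holland [12]. We also use a theorem of Tao [13] on commutators and the quasicentral approximate units of Arveson [14].

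Throughout, matrices are complex, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log=\log_2$. The letters $c$ and $C$ in estimates denote positive absolute constants, and subscripts show any dependence on parameters.

Section 2 states the main theorems and constructs a smoothing step. Sections 3 and 4 give the methods for two and three boxes. Section 5 constructs hard examples, Section 6 treats factorised systems, and Section 7 concludes.

## 2. Preliminaries and the smoothing step

A *pass* over $A_i$ returns $A_iW$ or $A_i^*W$ for a chosen matrix $W$. Its *width* is the number of columns of $W$. Arithmetic is exact, and only passes are counted. Let $z_*=M^{-1}y$ and $\|z\|_R=\max_i\|R_iz\|$. We call $z$ an *$\varepsilon$-solution* if $\|z-z_*\|_R\le\varepsilon\|z_*\|_R$.

For a class of instances, let $\mathcal N(\varepsilon)$ be the least number of passes with which a randomized algorithm finds an $\varepsilon$-solution of every instance with probability at least $2/3$. The width may have any finite bound that depends only on the class and on $\varepsilon$. The *cost* of the class is

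$$\limsup_{\varepsilon\to0}\ \mathcal N(\varepsilon)/\ln(1/\varepsilon).$$

All our lower bounds also hold with $\liminf$.

**Theorem 2.1.** *For $1\le\kappa\le\Gamma$, let $\mathcal C_d$ be the cost of the class of all nonsingular systems (2), of all dimensions, with $\|G_{ii}\|\le\kappa$ and $\|G_{ij}\|\le\Gamma$ for all $i,j$. Put $\ell=\log(2\Gamma/\kappa)$. Then*

*(a) $\kappa\le\mathcal C_2\le C\kappa$;*

*(b) $c\,\ell^{-C}\sqrt{\kappa\Gamma}\le\mathcal C_3\le C_\delta\sqrt{\kappa\Gamma}\,(\Gamma/\kappa)^\delta$ for every $\delta>0$;*

*(c) $c\,\ell^{-C}\,\Gamma\le\mathcal C_d\le C_d\Gamma$ for every $d\ge4$.*

For a product $X=A_1\cdots A_d$, write $A_{<j}=A_1\cdots A_{j-1}$ and $A_{>j}=A_{j+1}\cdots A_d$. If $X$ is nonsingular, its condition number with respect to $A_j$ is $\|A_{>j}X^{-1}A_{<j}\|$. For square factors this equals $\|A_j^{-1}\|$.

**Theorem 2.2.** *Consider all systems $A_1\cdots A_d\beta=y$ with a square nonsingular product $X$, arbitrary inner dimensions, $\|A_j\|\le1$ and $\|A_{>j}X^{-1}A_{<j}\|\le\kappa$. Let $\mathcal F_d$ be the cost of this class, where an $\varepsilon$-solution now means $\|\beta-\beta_*\|\le\varepsilon\|\beta_*\|$ with $\beta_*=X^{-1}y$. For all sufficiently large $\kappa$ and every $\delta>0$,*

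$$c\kappa\le\mathcal F_2\le C\kappa,\qquad \frac{c\,\kappa^{5/4}}{\log^C\kappa}\le\mathcal F_3\le C_\delta\,\kappa^{4/3+\delta},\qquad \frac{c\,\kappa^{3/2}}{\log^C\kappa}\le\mathcal F_4\le C\kappa^{3/2}.$$

All the methods rest on one step, which makes residuals small while keeping the error bounded. It uses the Fejér polynomials.

**Lemma 2.3.** *For each integer $N\ge2$ there is a polynomial $\psi_N$ of degree $N-1$ such that $\psi_N(0)=1$ and $0\le\psi_N(t)\le(1+N^2t/\pi^2)^{-1}$ on $[0,1]$. Consequently, on $[0,1]$,*

$$t\psi_N(t)^2\le\frac{\pi^2}{4N^2},\qquad t\psi_N(t)^2\le\frac{\pi^2}{N^2}\bigl(1-\psi_N(t)\bigr).\tag{3}$$

*Proof.* Define $\psi_N(\sin^2\vartheta)=\sin^2(N\vartheta)/(N^2\sin^2\vartheta)$, and recall the identity

$$\frac{N^2}{\sin^2N\vartheta}=\sum_{l=0}^{N-1}\frac1{\sin^2(\vartheta-l\pi/N)}.$$

For $0<\vartheta\le\pi/2$, some $l$ with $1\le l\le N-1$ satisfies $|\vartheta-l\pi/N|\le\pi/N$. Keeping this term and the term $l=0$ gives $1/\psi_N(t)\ge1+N^2t/\pi^2$ wherever $\psi_N(t)\neq0$. Both inequalities in (3) follow. □

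**Lemma 2.4 (smoothing).** *Let $F$ be a block of $s$ right-hand sides. Let $\Omega_1,\dots,\Omega_d$ be given matrices with $s$ rows and full row rank. Put*

$$\|Y\|_{(i)}=\|Y\Omega_i\|_F,\qquad \eta^2=\sum_i\|R_iM^{-1}F\|_{(i)}^2 .$$

*Using passes of width $s$, one can compute blocks $Z,r_1,\dots,r_d$ such that*

$$F-MZ=\sum_iL_ir_i,\qquad \|R_iM^{-1}(F-MZ)\|_{(i)}\le\sqrt2\,\eta,\tag{4}$$

*with either of the following guarantees.*

*(a) Given an integer $N\ge2$, we have $\|r_i\|_{(i)}\le\pi\sqrt d\,\eta/N$, after at most $2N$ passes over each box.*

*(b) Given $d=2$ and integers $N_1,N_2\ge2$, we have $\|r_i\|_{(i)}\le14\eta/N_i$, after at most $4N_i$ passes over $A_i$.*

*Proof.* Consider tuples $v=(u_i,w_i)_{i=1}^d$ with $\|v\|^2=\sum_i(\|u_i\|_{(i)}^2+\|w_i\|_{(i)}^2)$. The affine space

$$\mathcal L=\Bigl\{v:\ u_i=R_iZ\text{ for all }i\ \text{ and }\ M_0Z+\sum_iL_iw_i=F,\ \text{ for some }Z\Bigr\}$$

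is known. It contains $v_*=(R_iM^{-1}F,\,A_iR_iM^{-1}F)_i$, and $\|v_*\|\le\sqrt2\eta$. Let $v_0$ be its point of least norm. Then $e=v_0-v_*$ satisfies $\|e\|\le\|v_*\|\le\sqrt2\eta$.

Let $\mathsf P$ be the orthogonal projection onto the direction space of $\mathcal L$. The map $B_iv=(w_i-A_iu_i)/\sqrt2$ is a contraction into the norm $\|\cdot\|_{(i)}$. The weights act on the right, so the only nonzero pair of $B_i^*r$ is $(-A_i^*r,r)/\sqrt2$. Hence $H_i=\mathsf PB_i^*B_i$ can be applied in two passes. It annihilates $v_*$, and on the direction space it is Hermitian with spectrum in $[0,1]$.

In each case below we compute $v\in\mathcal L$ with $\|v-v_*\|\le\|e\|$. We return an associated $Z$ and $r_i=w_i-A_iu_i$, which takes one more pass over each box. Then (4) holds, and

$$\|r_i\|_{(i)}=\sqrt2\,\|H_i^{1/2}(v-v_*)\|.\tag{5}$$

(a) Put $H=d^{-1}\sum_iH_i$ and $v=\psi_N(H)v_0=v_*+\psi_N(H)e$. The first inequality in (3) gives $\|H^{1/2}(v-v_*)\|^2\le\pi^2\eta^2/(2N^2)$. Now use $H_i\preceq dH$ and (5).

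(b) Suppose that $N_1\le N_2$. Choose an integer $k\ge2$ with $N_2\le kN_1\le2N_2$. Put

$$\Psi=\psi_k(H_2),\qquad H=\tfrac12(H_1+I-\Psi),\qquad v=\Psi\,\psi_{N_1}(H)v_0 .$$

This applies $H_1$ exactly $N_1-1$ times and $H_2$ exactly $N_1(k-1)$ times. With $e'=\psi_{N_1}(H)e$ we have $v-v_*=\Psi e'$, and (3) gives

$$\|H_1^{1/2}e'\|^2+\|(I-\Psi)^{1/2}e'\|^2\le\pi^2\eta^2/N_1^2 .$$

Therefore $\|H_1^{1/2}\Psi e'\|\le\|H_1^{1/2}e'\|+\|(I-\Psi)e'\|\le\sqrt2\pi\eta/N_1$. The second inequality in (3) gives

$$\|H_2^{1/2}\Psi e'\|\le(\pi/k)\|(I-\Psi)^{1/2}e'\|\le\pi^2\eta/N_2.$$

Finally use (5) and $\sqrt2\pi^2<14$. □

**Remark 2.5.** Take $F=y$ and $\Omega_i=1$ in part (a). Then $\|r_j\|\le\pi d\|z_*\|_R/N$, so $\|Z-z_*\|_R\le\pi d^2\Gamma\|z_*\|_R/N$. The choice $N=\lceil2\pi d^2\Gamma\rceil$ halves the error. Restarting from the residual proves the upper bound in Theorem 2.1(c).

Applied to the residual of an $\varepsilon$-solution, the same step leaves a residual $\sum_iL_ir_i$ with $\|r_i\|\le\varepsilon\|z_*\|_R$. So convergence in $\|\cdot\|_R$ also yields the components of $z_*$ that the $R_i$ do not see.

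## 3. The cascade method for two boxes

Suppose that $\|G_{ii}\|\le\kappa_i$ and $\|G_{12}\|,\|G_{21}\|\le\Gamma$, where $\kappa_1,\kappa_2,\Gamma\ge1$. The cascade method keeps the residual as a sum of pieces, each with its own relative weighting of the two boxes. After smoothing, the two parts of each new residual move to opposite neighbouring levels.

---
**Algorithm 1** The cascade method

1. Set $w=\lceil\log_{144}\Gamma\rceil$, $N_i=\lceil1000\kappa_i\rceil$, $z=0$, $f_0=y$, and $f_l=0$ for $0<|l|\le w$.
2. **For** each sweep **do**
3. &emsp; Set $f'_l=0$ for all $|l|\le w$.
4. &emsp; **For** $l=-w,\dots,w$, in parallel, **do**
5. &emsp;&emsp; Apply Lemma 2.4(b) to $f_l$ with $\Omega_1=12^{-l}$ and $\Omega_2=12^{l}$, obtaining $Z,r_1,r_2$.
6. &emsp;&emsp; Add $Z$ to $z$, add $L_1r_1$ to $f'_{\max(l-1,-w)}$, and add $L_2r_2$ to $f'_{\min(l+1,w)}$.
7. &emsp; Replace every $f_l$ by $f'_l$.
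---

**Theorem 3.1.** *A sweep of Algorithm 1 uses $O(\kappa_i)$ passes of width $2w+1$ over $A_i$, for $i=1,2$. After $t$ sweeps,*

$$\|z-z_*\|_R\le14\sqrt\Gamma\,2^{-t}\|z_*\|_R .$$

*Proof.* All levels follow the same schedule of products, so they can share their passes. By (4), the identity $y-Mz=\sum_lf_l$ is preserved. Put $E_t=2^{-t}\|z_*\|_R$. We claim that after $t$ sweeps,

$$\|R_1M^{-1}f_l\|\le12^{l}E_t,\qquad\|R_2M^{-1}f_l\|\le12^{-l}E_t\qquad(|l|\le w).\tag{6}$$

This is true for $t=0$. Assume (6), and consider the next smoothing at level $l$. Here $\eta\le\sqrt2E_t$, so

$$\|r_1\|\le\frac{12^lE_t}{48\kappa_1},\qquad\|r_2\|\le\frac{12^{-l}E_t}{48\kappa_2},\qquad\|G_{21}r_1+G_{22}r_2\|\le2\cdot12^{-l}E_t .$$

The last two inequalities bound $G_{21}r_1$ without using $\Gamma$. We obtain

$$\|G_{11}r_1\|\le12^{l-1}\frac{E_t}4,\qquad\|G_{21}r_1\|\le3\cdot12^{-l}E_t=12^{-(l-1)}\frac{E_t}4 .$$

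Thus $L_1r_1$ satisfies the bounds (6) of level $l-1$, with $E_t/4$ in place of $E_t$. If $l=-w$, it also satisfies those of level $-w$ with $E_t/4$, because

$$\|G_{21}r_1\|\le\Gamma\,12^{-w}E_t/48\le12^wE_t/48 .$$

The same argument applies to $L_2r_2$ with the levels reversed. Every level receives exactly two pieces, which proves (6) for $t+1$.

Summing (6) over $l$ gives $\|z-z_*\|_R\le\frac{12}{11}12^wE_t\le14\sqrt\Gamma E_t$. □

**Remark 3.2.** This proves the upper bound in Theorem 2.1(a), with separate counts $O(\kappa_i\log(2\Gamma/\varepsilon))$ for the two boxes. The first example in Section 5 shows that, as $\varepsilon\to0$, each count is optimal in the worst case even if the other box is free.

## 4. The branching method for three boxes

With three boxes, (4) controls only the sum $G_{12}r_2+G_{13}r_3$, and the preceding argument fails. We replace it by identities between words that record the order in which residuals visit the boxes.

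Write $a,b,c$ for the indices $1,2,3$, regarded as noncommuting letters, and let

$$\mathcal A=\mathbb C\langle a,b,c\rangle/(a+b+c-1).$$

Let $|w|$ be the length of a word $w$. Given a metric $\varrho$ on the letters, let $\operatorname{var}(w)$ be the sum of the distances between consecutive letters. We use two settings:

$$\text{(I)}\quad\varrho(i,j)=1\text{ for }i\ne j,\quad\lambda=\tfrac12;\qquad\qquad\text{(II)}\quad\varrho(i,j)=|i-j|,\quad\lambda=\tfrac23 .$$

**Lemma 4.1.** *In either setting, for every $\delta>0$ and every letter $i$, the unit of $\mathcal A$ is a linear combination of nonempty words $w$ with $\operatorname{var}(iw)\le(\lambda+\delta)|w|$.*

*Proof.* Call a nonempty word $g$ *cheap after $i$* if $\operatorname{var}(ig)\le\lambda|g|$.

*Step 1.* We first work in the graded algebra $\mathbb C\langle a,b,c\rangle/(a+b+c)$, which is free on $a,b$. We claim that its part of degree 6 is spanned by words with a prefix that is cheap after $i$.

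Since $c^2=a^2+ab+ba+b^2$, degree 2 is spanned by $a^2,ab,b^2,c^2$. Each of these words begins with $a$, $b^2$ or $c^2$. The same holds after any permutation of the letters. This proves the claim in setting (I), and in setting (II) for $i=b$.

In setting (II) it remains, by symmetry, to treat $i=a$. The words $a$ and $b^2$ are cheap, and modulo their right multiples we have $c^2\equiv ba$. Degree 2 is also spanned by $a^2,c^2,ab,cb$. So, modulo these multiples, degree 4 is spanned by

$$ba^3,\qquad c^4,\qquad ba^2b,\qquad c^3b .$$

After $a$, the first two words have variation 2 and are cheap. The last two have variation 3, and they become cheap when followed by $b$, $a^2$ or $c^2$. Words with these three prefixes span degree 2, so the claim follows.

*Step 2.* Let $\mathcal A_k$ be the span in $\mathcal A$ of the words of length at most $k$. A homogeneous relation of degree 6 in the graded algebra holds in $\mathcal A$ modulo $\mathcal A_5$. Induction on the length therefore gives

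$$\mathcal A_k\subset\mathcal A_5+\sum_gg\mathcal A_k\qquad\text{for all }k,\tag{7}$$

where $g$ runs over the words that are cheap after $i$. Hence the right module $\mathcal A/\sum_gg\mathcal A$ has finite dimension.

For any word $x$ and any letter $j$, the word $xj^m$ is cheap when $m$ is large. So each letter acts nilpotently on this module. The dimension of the module is the trace of $1=a+b+c$, which is therefore zero. Thus $\mathcal A_5\subset\sum_gg\mathcal A_D$ for some $D\geq5$, and one $D$ serves for all three letters $i$. With (7) we get

$$\mathcal A_D\subset\sum_gg\mathcal A_D.\tag{8}$$

*Step 3.* Start from the unit and apply (8) $m$ times. This writes the unit as a combination of words $w=g_1\cdots g_mx$, where $|x|\le D$ and each $g_l$ is cheap after the letter that precedes it in $iw$. Then $|w|\ge m$ and $\operatorname{var}(iw)\le\lambda|w|+2D$. Take $m\ge2D/\delta$. □

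Different smoothing steps are different linear maps, so we need a version of this identity in which each letter has its own time slot. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb C^3$, and put $e_0=e_1+e_2+e_3$. For a *pattern* $p\in\{0,1,2,3\}^t$, let $e_p=e_{p_1}\otimes\dots\otimes e_{p_t}$, and let $\bar p$ be the word obtained by deleting the zeros.

**Lemma 4.2.** *Suppose that the unit of $\mathcal A$ is a linear combination of words from a set $\mathcal W$. Then, for all large $t$, the tensor $e_0^{\otimes t}$ is a linear combination of tensors $e_p$ with $\bar p\in\mathcal W$.*

*Proof.* Embed each tensor power in the next by $v\mapsto v\otimes e_0$, and work in their union. Patterns are now infinite sequences with finitely many nonzero entries. If the claim fails, there is a linear functional $\varphi$ with $\varphi(e_{00\cdots})=1$ and $\varphi(e_p)=0$ whenever $\bar p\in\mathcal W$.

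Choose a linear functional $\operatorname{Lim}$ on the space of complex sequences modulo eventually zero sequences, with value 1 on the constant sequence 1. For a word $w=w_1\cdots w_k$, put

$$\Phi(w)=\operatorname{Lim}_{t_1}\cdots\operatorname{Lim}_{t_k}\varphi(e_p),$$

where $p$ has the letters of $w$ in positions $t_1<\dots<t_k$ and zeros elsewhere.

Summing over the three choices of $w_l$ puts $e_0$ in position $t_l$. The inner limits ignore finitely many terms, so their value no longer depends on $t_l$. Hence $\Phi(x(a+b+c)x')=\Phi(xx')$ for all words $x,x'$. Thus $\Phi$ defines a linear functional on $\mathcal A$ that vanishes on $\mathcal W$ and has $\Phi(1)=1$. This is a contradiction. □

Now suppose that $d=3$ and that, for some $\kappa,\mu\ge1$,

$$\|G_{ij}\|\le\kappa\mu^{\varrho(i,j)}\qquad(1\le i,j\le3).\tag{9}$$

---
**Algorithm 2** One cycle of the branching method, with parameters $T$ and $N$

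1. Set $F_0=y$, and define $\omega_i(p)=(\kappa/N)^{|\bar p|}\mu^{\operatorname{var}(i\bar p)}$.
2. **For** $t=0,\dots,T-1$ **do**
3. &emsp; Let $\Omega_i$ have the columns $e_p/\omega_i(p)$, for $p\in\{0,1,2,3\}^t$.
4. &emsp; Apply Lemma 2.4(a) to $F_t$, obtaining $Z_t,r_1,r_2,r_3$.
5. &emsp; Set $F_{t+1}=[\,L_1r_1,\ L_2r_2,\ L_3r_3\,]$.
6. Output $z=\sum_{t<T}Z_te_0^{\otimes t}$.
---

**Theorem 4.3.** *Assume (9) in setting (I) or (II), and let $\delta>0$. There are $T$ and $C_\delta$, depending only on $\delta$, such that Algorithm 2 with $N=\lceil C_\delta\kappa\mu^{\lambda+\delta}\rceil$ gives $\|z-z_*\|_R\le\frac12\|z_*\|_R$. It uses $O_\delta(\kappa\mu^{\lambda+\delta})$ products with single vectors.*

*Proof.* By Lemmas 4.1 and 4.2, we can fix $T$ and coefficients $\gamma_{i,p}$, depending only on $\delta$, such that for each $i$,

$$e_0^{\otimes T}=\sum_p\gamma_{i,p}e_p,\tag{10}$$

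where every pattern that occurs has $|\bar p|\ge1$ and $\operatorname{var}(i\bar p)\le(\lambda+\delta)|\bar p|$.

The block $F_t$ has $3^t$ columns, and $\Omega_i$ has full row rank. By construction and (4),

$$F_{t+1}e_{jp}=L_jr_je_p\quad(j=1,2,3),\qquad F_{t+1}e_{0p}=(F_t-MZ_t)e_p .$$

In particular, $F_Te_0^{\otimes T}=y-Mz$. Put $K_0=1$ and $K_{t+1}=3\pi2^tK_t$. We claim that

$$\|R_iM^{-1}F_te_p\|\le K_t\,\omega_i(p)\,\|z_*\|_R\tag{11}$$

for all $i$ and all patterns $p$ of length $t$. This is clear for $t=0$. If it holds at step $t$, then $\eta\le\sqrt3\,2^tK_t\|z_*\|_R$ in that step. Lemma 2.4(a) and (9) give

$$\|R_iM^{-1}F_{t+1}e_{0p}\|\le\sqrt2\,\eta\,\omega_i(p)=\sqrt2\,\eta\,\omega_i(0p),$$

$$\|R_iM^{-1}F_{t+1}e_{jp}\|=\|G_{ij}r_je_p\|\le\kappa\mu^{\varrho(i,j)}\frac{\pi\sqrt3\,\eta}{N}\,\omega_j(p)=\pi\sqrt3\,\eta\,\omega_i(jp).$$

This proves (11).

If $N\ge\kappa\mu^{\lambda+\delta}$, every pattern in (10) has $\omega_i(p)\le(\kappa\mu^{\lambda+\delta}/N)^{|\bar p|}\le\kappa\mu^{\lambda+\delta}/N$. Therefore

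$$\|R_i(z_*-z)\|\le K_T\Bigl(\sum_p|\gamma_{i,p}|\Bigr)\frac{\kappa\mu^{\lambda+\delta}}N\,\|z_*\|_R .$$

This is at most $\frac12\|z_*\|_R$ when $C_\delta$ is large. The cycle makes at most $6TN$ passes, each of width at most $3^T$. □

Take setting (I) with $\mu=\Gamma/\kappa$, and restart from the residual. This proves the upper bound in Theorem 2.1(b).

## 5. Hard examples

Let $Q_1,\dots,Q_m$ be unitary $\nu\times\nu$ matrices. Define a contraction $Q$ on $\mathcal K=(\mathbb C^\nu)^{m+1}$ by

$$Q(x_0,\dots,x_m)=(0,Q_1x_0,\dots,Q_mx_{m-1}).$$

Fix a unit vector $v_0$, and put $y_0=(v_0,0,\dots,0)$ and $v_m=Q_m\cdots Q_1v_0$. Thus $v_m$ is the last block of $Q^my_0$. Throughout, $\Lambda\ge1$ and $\rho=\Lambda/(\Lambda+1)$. The next proof uses the conditional invariance of Haar measure, as in [6, 7].

**Lemma 5.1.** *Suppose that, for all $m,\nu$ and $Q_1,\dots,Q_m$, a class contains an instance with the following properties.*

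*(i) The given data do not depend on the $Q_t$, and each box has the form $I\otimes B+Q\otimes B'$ with fixed finite matrices $B,B'$.*

*(ii) From any $\varepsilon$-solution one can compute $v_m$ to within $K\varepsilon\rho^{-m}$ without further passes, where $K$ is a fixed constant.*

*Then the cost of the class is at least $\Lambda$.*

*Proof.* Take $m=\lfloor\Lambda\ln(1/(2K\varepsilon))\rfloor$. Since $\ln(1/\rho)\le1/\Lambda$, we have $K\varepsilon\rho^{-m}\le1/2$. Suppose that fewer than $m$ passes suffice. By (i), each can be simulated by one pass over $Q$, whose width $s$ is independent of $\nu$. Draw the $Q_t$ independently from Haar measure, and fix the algorithm's random choices. We obtain a deterministic algorithm that finds $\hat v$ with $\|\hat v-v_m\|\le1/2$ with probability at least $2/3$.

A pass applies every $Q_t$, or else every $Q_t^*$, to at most $s$ vectors. Orthonormalize these against the vectors on which that matrix is already known. The information about $Q_t$ is then a list of at most $ms$ pairs $(x,x')$ with $x'=Q_tx$, orthonormal in each coordinate. In each pair, one vector is *chosen*, as a function of earlier passes. The other is *returned*, and given the earlier passes it is uniform on the unit sphere of a subspace of dimension at least $\nu-ms$. Index the pairs by pass and slot, using zero vectors in unused slots.

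Given the whole transcript, the $Q_t$ are independent, and each is Haar distributed between the unexplored subspaces. The conditional mean of $Q_t$ is therefore $\sum x'x^*$. So the conditional mean of $v_m$ is

$$\bar v=\sum x_m'\prod_{t=1}^m x_t^*x_{t-1}',\qquad x_0'=v_0,$$

where the sum runs over at most $(ms)^m$ choices of one pair $(x_t,x'_t)$ for each $t$.

Call the factor $x_t^*x'_{t-1}$ *weak* if one of its vectors is returned in some pass and the other is determined before that pass. Whether this happens is also determined before that pass. Hence

$$\mathbb E\bigl[\mathbf 1_{\rm weak}\,|x_t^*x'_{t-1}|\bigr]\le(\nu-ms)^{-1/2}.$$

Every term has a weak factor. Otherwise $x_1$ is chosen, so $x_1'$ is returned. Then $x_2$ must be chosen in a strictly later pass, so $x_2'$ is returned, and so on. This would require $m$ passes. It follows that $\mathbb E\|\bar v\|\le m(ms)^m(\nu-ms)^{-1/2}$, which tends to 0 as $\nu\to\infty$.

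Put $u=\hat v/\|\hat v\|$, with $u=0$ if $\hat v=0$. On success, $\operatorname{Re}u^*v_m\ge\sqrt3/2$. Therefore

$$\mathbb E\|\bar v\|\ge\mathbb E\operatorname{Re}u^*v_m\ge\tfrac23\cdot\tfrac{\sqrt3}2-\tfrac13>\tfrac15,$$

which is a contradiction for large $\nu$. □

As a first example, take $M=I-\rho Q$ and $y=y_0$, with $A_1=Q$, $L_1=-\rho I$, $R_1=I$ and all other boxes zero. Then $\|G_{11}\|\le\Lambda$ and $\|z_*\|\le\Lambda+1$, and the last block of $z_*$ is $\rho^mv_m$. Choosing $\Lambda=\kappa$ and $L_i=R_i=0$ for $i>1$ gives

$$\mathcal C_d\ge\kappa\qquad\text{for every }d.\tag{12}$$

This completes Theorem 2.1(a).

The stronger examples share the same chain among several boxes, in such a way that no single box has a large condition number. From now on $d\in\{3,4\}$, $\alpha=1/(d-2)$ and $\tau\ge2$. The notation $x\lesssim y$ means $x\le C(\log\tau)^Cy$.

We use the following result of Tao [13, Theorem 0.3]. *On an infinite-dimensional Hilbert space, for every $0<\epsilon\le1/2$, there are bounded operators $D,Y$ with $\|DY-YD-I\|\le\epsilon$ and $\|D\|\,\|Y\|=O(\log^5(1/\epsilon))$.*

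**Lemma 5.2.** *There are a Hilbert space $H\neq0$, operators $\Pi_1,\dots,\Pi_d$ and invertible operators $T_1,\dots,T_d$ on $H$ such that*

$$\sum_i\Pi_i=I,\qquad\|\Pi_i\|\lesssim1,\qquad\|T_i^{\pm1}\|\lesssim\tau^\alpha,\qquad\|T_i\Pi_iT_i^{-1}\|\lesssim\tau^{-1}.\tag{13}$$

*Proof.* Put $q=2\alpha+1$, so that $q=3$ for $d=3$ and $q=2$ for $d=4$. By Tao's theorem and rescaling, there are $D,Y$ with $\|D\|,\|Y\|\lesssim1$ and $\|[D,Y]-qI\|\le\tau^{-3}$. We work with $q\times q$ operator matrices.

For $d=3$, let $\Theta=WJW^{-1}$, where

$$W=\begin{pmatrix}I&0&0\\I&I&0\\D&I&I\end{pmatrix},\quad W^{-1}=\begin{pmatrix}I&0&0\\-I&I&0\\I-D&-I&I\end{pmatrix},\quad J=\begin{pmatrix}0&Y-YD-I&Y\\0&0&I-DY\\0&0&0\end{pmatrix}.$$

The diagonal of $\Theta$ is $(I,\,[D,Y]-2I,\,I)$.

For $d=4$, let $\Theta=\theta(D,Y)+\theta(I,I-DY)$, where

$$\theta(D,Y)=\begin{pmatrix}I&0\\D&I\end{pmatrix}\begin{pmatrix}0&Y\\0&0\end{pmatrix}\begin{pmatrix}I&0\\-D&I\end{pmatrix}=\begin{pmatrix}-YD&Y\\-DYD&DY\end{pmatrix}.$$

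The diagonal of $\Theta$ is $([D,Y]-I,\,I)$.

In both cases $I-\Theta$ is the sum of a strictly upper triangular matrix, a strictly lower triangular matrix and an error $E$ with $\|E\|\le\tau^{-3}$. Reversing the coordinates turns a lower triangular matrix into an upper triangular one. Hence

$$I=\sum_{i=1}^dW_iJ_iW_i^{-1}+E,$$

where each $J_i$ is strictly upper triangular and $\|J_i\|,\|W_i^{\pm1}\|\lesssim1$. Let $\Pi_i=W_iJ_iW_i^{-1}$, with $E$ added to $\Pi_1$, and let

$$T_i=\operatorname{diag}(\tau^{l-\alpha}I)_{l=0}^{q-1}\,W_i^{-1}.$$

The diagonal similarity divides every entry of $J_i$ by at least $\tau$. Also $\|T_1ET_1^{-1}\|\lesssim\tau^{2\alpha-3}\le\tau^{-1}$. □

We pass to finite matrices with a quasicentral cutoff [14]. Fix a unit vector $\xi\in H$. Put $H_0=\mathbb C\xi$ and $H_{l+1}=H_l+\sum_B(BH_l+B^*H_l)$, where $B$ runs over the $\Pi_i$ and $T_i$. Let $P_l$ be the orthogonal projection onto $H_l$, with $P_{-1}=0$, and put $S=k^{-1}\sum_{l=0}^{k-1}P_l$. Then $S$ has finite rank, $0\preceq S\preceq I$ and $S\xi=\xi$.

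The operators $(I-P_l)BP_l=(P_{l+1}-P_l)B(P_l-P_{l-1})$ have mutually orthogonal initial spaces and mutually orthogonal ranges. The same is true for $B^*$, so $\|[S,B]\|\le2\|B\|/k$. Choose $k$ so large that $\|T_iST_i^{-1}\|\le1+1/(2\Lambda)$ for all $i$. This choice does not depend on $m$ or $\nu$.

Let $\mathcal H=\mathcal K\otimes H$, and let operators on $H$ act on the second factor. Let $P$ be the orthogonal projection onto the finite-dimensional space $\mathcal K\otimes\operatorname{range}S$, and put

$$\Delta=I-\rho\,Q\otimes S.$$

Then $\Delta$ commutes with $P$ and is the identity on $\ker P$. The triangle inequality and the Neumann series give

$$\|\Delta\|,\ \|T_i\Delta T_i^{-1}\|\le2,\qquad\|\Delta^{-1}\|,\ \|T_i\Delta^{-1}T_i^{-1}\|\le4\Lambda.\tag{14}$$

*Proof of the lower bounds in Theorem 2.1(b) and (c).* Let the unknown lie in $P\mathcal H$, and let the $i$th box act on $T_i\Pi_iP\mathcal H$. Take

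$$M_0=I,\qquad R_i=T_i\Pi_i,\qquad A_i=Q\otimes I,\qquad L_i=-\rho ST_i^{-1},\qquad y=y_0\otimes\xi .$$

Since $\sum_i\Pi_i=I$, the matrix $M$ is the restriction of $\Delta$ to $P\mathcal H$. So $z_*=\sum_t\rho^tQ^ty_0\otimes\xi$. The identity $z=\sum_iT_i^{-1}R_iz$ shows that $\|\cdot\|_R$ is equivalent to the Euclidean norm, uniformly in $m$ and $\nu$. Hence conditions (i) and (ii) of Lemma 5.1 hold.

The matrix $G_{ij}$ is a restriction of

$$-\rho\,(T_i\Pi_iT_i^{-1})(T_i\Delta^{-1}ST_i^{-1})\,T_iT_j^{-1}.$$

By (13) and (14), there is a number $\ell_\tau=C(\log\tau)^C$ such that

$$\|G_{ii}\|\le\ell_\tau\Lambda/\tau,\qquad\|G_{ij}\|\le\ell_\tau\Lambda\tau^{2\alpha-1}.$$

Choose $\tau^{2\alpha}=\Gamma/\kappa$ and $\Lambda=\kappa\tau/\ell_\tau$. The instances then belong to the class, so $\mathcal C_d\ge\kappa\tau/\ell_\tau$. Here $\kappa\tau=\sqrt{\kappa\Gamma}$ for $d=3$, and $\kappa\tau=\Gamma$ for $d=4$. If these choices give $\tau<2$ or $\Lambda<1$, then (12) already proves the claim. For $d>4$, add zero boxes with $L_i=R_i=0$. □

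## 6. Factorised linear systems

*Proof of the upper bounds in Theorem 2.2.* Introduce unknowns $u_1,\dots,u_d$ with $u_d=\beta$, and the equations

$$A_1u_1=y,\qquad A_ju_j-u_{j-1}=0\quad(2\le j\le d).\tag{15}$$

This is a square nonsingular system of the form (2). Let $R_j$ select $u_j$, and let $L_j$ insert into the $j$th equation. Put $\widehat G_{ij}=A_{>i}X^{-1}A_{<j}$. Elimination gives

$$G_{ij}=\widehat G_{ij}=\widehat G_{ii}\widehat G_{i-1,i-1}\cdots\widehat G_{jj}\qquad(i\ge j),$$

$$G_{ij}=A_{i+1}\cdots A_j\widehat G_{jj}-A_{i+1}\cdots A_{j-1}\qquad(i<j).$$

The norms are at most $\kappa^{i-j+1}$ and $2\kappa$, respectively. Now multiply $R_j$ by $\kappa^{-j/2}$ and $L_j$ by $\kappa^{j/2}$. This leaves $M$ unchanged and gives

$$\|G_{ij}\|\le2\kappa^{1+|i-j|/2}.\tag{16}$$

Moreover, $\|z_*\|_R\le\|\beta_*\|$ and $\|\beta-\beta_*\|\le\kappa^{d/2}\|z-z_*\|_R$. So it suffices to bound the cost of (15).

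For $d=2$, apply Theorem 3.1. For $d=3$, apply Theorem 4.3 in setting (II), with $\mu=\sqrt\kappa$ and $2\kappa$ in place of $\kappa$. For $d=4$, treat $\operatorname{diag}(A_1,A_2)$ and $\operatorname{diag}(A_3,A_4)$ as two boxes. By (16), Theorem 3.1 applies with $\kappa_1=\kappa_2=4\kappa^{3/2}$ and $\Gamma=4\kappa^{5/2}$. □

**Remark 6.1.** For (15), the projection $\mathsf P$ in Lemma 2.4 acts separately on each coordinate. For a fixed width, the uncounted work per pass is therefore linear in the dimensions.

For (1) with $UV$ nonsingular, put $\kappa_U=\|U\|\|V(UV)^{-1}\|$ and $\kappa_V=\|V\|\|(UV)^{-1}U\|$. Normalize both factors and apply Theorem 3.1 before the rescaling above, with $\Gamma=2\kappa_U\kappa_V$. This gives $O(\kappa_U\log(2\kappa_U\kappa_V/\varepsilon))$ passes over $U$ and $O(\kappa_V\log(2\kappa_U\kappa_V/\varepsilon))$ passes over $V$, for any inner dimension.

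*Proof of the lower bounds in Theorem 2.2.* For $d=2$, take $A_1=(I-\rho Q)/2$, $A_2=I$, $y=y_0$ and $\Lambda=\kappa/2-1$ in Lemma 5.1.

Now let $d\in\{3,4\}$. Use the operators of Section 5 with $\Lambda=\tau^{4\alpha+1}$. Put $O_j=\tau^{2\alpha j}T_j$ and $\sigma=\tau^{2+3\alpha}$. Since $2\alpha d=2+4\alpha$, (13) gives

$$\|O_j\|\lesssim\tau^{2\alpha j+\alpha},\qquad\|O_j^{-1}\|\lesssim\tau^{-2\alpha j+\alpha},\qquad\sigma\|O_d^{-1}\|\lesssim1,\qquad\tau^2\|O_1\|\lesssim\sigma.\tag{17}$$

*The factors.* Let $\mathcal E_d$ be $\mathcal H$ with the norm $\|O_dh\|$, and let $\mathcal E_0$ be $\mathcal H$ with the norm $\tau\|O_1p\|$. For $0<j<d$, let $\mathcal E_j$ be $\mathcal H^3$ with

$$\|(h,p,g)\|^2=\|O_jh\|^2+\tau^2\|O_{j+1}p\|^2+\sigma^2\|g\|^2 .$$

Define $A_j:\mathcal E_j\to\mathcal E_{j-1}$ by

$$A_dh=(h,\ \Pi_d\Delta h,\ \Delta h),$$

$$A_j(h,p,g)=(h,\ p+\Pi_j\Delta h,\ g)\qquad(1<j<d),$$

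$$A_1(h,p,g)=p+\Pi_1\Delta h+\tau\Delta g .$$

By (17), $\|O_{j-1}O_j^{-1}\|\lesssim1$. By (13) and (14), $\tau\|O_j\Pi_j\Delta O_j^{-1}\|\lesssim1$. Together with the last two bounds in (17), these give $\|A_j\|\lesssim1$ for all $j$. The product is

$$X=\Delta+\tau\Delta^2 .$$

*Reduction to matrices.* Restrict $\mathcal E_d$ to $P\mathcal H$. Restrict each intermediate space to the triples with $h,g\in P\mathcal H$ and $p\in\sum_i\Pi_iP\mathcal H$. Replace $A_1$ by $PA_1$, and replace $\mathcal E_0$ by $P\mathcal H$ with the quotient norm $\min\{\tau\|O_1p\|:Pp=y\}$. Each factor maps its restricted space into the next one, and no operator norm increases.

Every space is now the tensor product of $\mathcal K$ with a fixed finite-dimensional Hilbert space. So in orthonormal bases the factors have the form required by Lemma 5.1(i). Their product is the restriction of $X$ to $P\mathcal H$, which is nonsingular. The $j$th condition number of this instance is at most

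$$\|A_{>j}\,\Xi\,A_{<j}\|_{\mathcal E_{j-1}\to\mathcal E_j},\qquad\Xi=X^{-1}P,\tag{18}$$

computed with the original operators. For $j=1$ this follows by minimizing over $p$ in the quotient norm.

*The condition numbers.* The Neumann series gives $\|(I+\tau\Delta)^{-1}\|\le1$. We also have $X^{-1}=\Delta^{-1}-\tau(I+\tau\Delta)^{-1}$ and $\Delta^{-1}(I-P)=I-P$. Thus $\Xi$ commutes with $\Delta$, and in the norm of $\mathcal H$,

$$\|\Xi-\Delta^{-1}\|\le1+\tau,\qquad\|\Delta\Xi\|\le1,\qquad\|\Delta\Xi\Delta\|\le2/\tau.\tag{19}$$

Fix $j$, and put $\Pi_{>j}=\sum_{i>j}\Pi_i$ and $\Pi_{<j}=\sum_{i<j}\Pi_i$. Write

$$A_{>j}=V_0+V_1\Delta,\qquad A_{<j}=U_0+\Delta U_1+U_2,$$

where

$$V_0h=(h,0,0),\qquad V_1h=(0,\Pi_{>j}h,h),$$

$$U_0(h,p,g)=p,\qquad U_1(h,p,g)=\Pi_{<j}h+\tau g,\qquad U_2(h,p,g)=[\Pi_{<j},\Delta]h .$$

For $j=d$ take $V_0=I$ and $V_1=0$. For $j=1$ take $U_0=I$ and $U_1=U_2=0$. The bounds on $A_{>j}$ and $\Xi$ do not depend on the cutoff parameter $k$. By increasing $k$, we can therefore make the contribution of $U_2$ to (18) at most 1.

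As maps between $\mathcal H$ and the spaces $\mathcal E_j$, $\mathcal E_{j-1}$, the other operators satisfy

$$\|V_0\|\lesssim\tau^{2\alpha j+\alpha},\quad\|V_1\|\lesssim\tau^{1+2\alpha j+3\alpha},\quad\|U_0\|\lesssim\tau^{-1-2\alpha j+\alpha},\quad\|U_1\|\lesssim\tau^{-2\alpha j+3\alpha}.\tag{20}$$

This follows from (17). The third components contribute $\sigma$ to $\|V_1\|$ and $\tau/\sigma$ to $\|U_1\|$. Both contributions are covered by (20), because $1\le2\alpha j\le1+6\alpha$.

Two of these bounds improve by a factor $\tau$ at the ends of the chain.

- If $j=d-1$, then $\tau\|O_d\Pi_d\|\lesssim\|O_d\|$ and $\sigma=\tau^{2\alpha j+\alpha}$. So $\|V_1\|\lesssim\tau^{2\alpha j+3\alpha}$.
- If $j=2$, then $\|\Pi_1O_1^{-1}\|\lesssim\tau^{-1}\|O_1^{-1}\|$ and $\tau/\sigma=\tau^{-1-3\alpha}$. So $\|U_1\|\lesssim\tau^{-1-\alpha}$.

Four terms of (18) remain. By (14), (19) and (20),

$$\|V_0\Xi U_0\|=\tau^{-1}\|T_j\Xi T_j^{-1}\|\lesssim\Lambda/\tau+\tau^{2\alpha}\lesssim\tau^{4\alpha},$$

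$$\|V_1\Delta\Xi U_0\|\lesssim\tau^{4\alpha},\qquad\|V_0\Xi\Delta U_1\|\lesssim\tau^{4\alpha}.$$

The last term, $V_1\Delta\Xi\Delta U_1$, occurs only for $1<j<d$. Before the improvements, (19) and (20) bound it by $\lesssim\tau^{6\alpha}$. For $d=3$ both improvements apply, and for $d=4$ one of them applies. In either case the gain is $\tau^{2\alpha}$, so this term is also $\lesssim\tau^{4\alpha}$.

Finally, divide each factor by a fixed upper bound for its norm. All the condition numbers remain $\lesssim\tau^{4\alpha}$.

*The lower bound.* Take $y=y_0\otimes\xi$. Up to the known normalization, $\beta_*=\sum_t\gamma_tQ^ty_0\otimes\xi$, where

$$\sum_t\gamma_t\zeta^t=\frac1{(1-\rho\zeta)(1+\tau-\tau\rho\zeta)} .$$

Both geometric series have positive coefficients, so $\gamma_m\ge\rho^m/(1+\tau)$. Also $\|\beta_*\|$ is bounded, and the norm of $\mathcal E_d$ is equivalent to that of $\mathcal H$, uniformly in $m$ and $\nu$. Thus Lemma 5.1(ii) holds.

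We have shown that $\mathcal F_d\ge\tau^{4\alpha+1}$ whenever $\kappa\ge C\tau^{4\alpha}(\log\tau)^C$. The exponent $1+1/(4\alpha)$ equals $5/4$ for $d=3$ and $3/2$ for $d=4$. □

## 7. Conclusion

In the block-product model, any nonsingular coupling of two black-box matrices can be solved at an asymptotic cost set by their separate condition numbers. For three matrices the optimal cost is essentially $\sqrt{\kappa\Gamma}$, and for four or more it is essentially $\Gamma$. Separation already fails for a plain product of three rectangular factors. If products with single vectors are counted, all the bounds remain valid, except that those obtained from Algorithm 1 are multiplied by its logarithmic width.

The exponent for three factors is only located in $[5/4,4/3]$, and the exponents for five or more factors are not determined. The constant in Theorem 4.3 is not explicit, and we make no claim about practical speed or floating-point stability.
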